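\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\bm{F}}
\newcommand{\G}{\bm{G}}

\title{A Direct Proof of the Obstructions to Local Controllability of a Magnetic Head Flagellated Swimmer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A magnetic head can drive a passive elastic flagellum through a viscous fluid. Palazzolo, Binois and Giraldi found two obstructions to the small-time local controllability of such a swimmer, in the plane and with two links. They are measured by Lie bracket coefficients $\alpha$ and $\gamma$. We prove both with one change of coordinates and one integration by parts, using no controllability criterion and no computer algebra. Bounded controls fail if $\alpha\neq0$. If $\alpha=0$ and $\gamma\ne0$, bounded controls fail when the transverse field is small in $L^\infty$, which improves on $W^{1,\infty}$. The earlier argument tacitly assumes $\gamma\neq0$, and appendices treat the omitted case $\alpha=\gamma=0$. There the conclusion persists under the usual slender-body condition $k_\parallel\le k_\perp$, and it can be false without that condition.
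\end{abstract}

\section{Introduction}
Artificial microswimmers can be propelled by an external magnetic field acting on a flexible body \cite{dreyfus}. When the body is a chain of rigid links and the drag is given by \emph{Resistive Force Theory} (RFT), the motion obeys a finite-dimensional control system. One may then ask whether \emph{Small-Time Local Controllability} (STLC) holds at the straight configuration.

For magnetized links, this question was studied in \cite{gp,addendum,moreau}, and it led to general necessary conditions for systems with two controls \cite{glmp}. Palazzolo, Binois and Giraldi \cite[Theorem 3]{pbg} considered a $2$-link swimmer in which only the head is magnetized. Their proof combines three inductions on Lie brackets, a symbolic computation of brackets of length up to five, and two theorems of \cite{glmp} that rest on Chen--Fliess series.

In this paper, these steps are replaced by two observations. The field acts through a single torque, so there is only one control vector field to straighten. The swimmer also has a mirror symmetry, which removes the cubic terms from its axial velocity. Elementary estimates then give the sign of the axial displacement.

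The tools are classical. The closest argument is that of \cite{addendum}, which treats a fully magnetized swimmer by a change of coordinates and an integral estimate along loops. For scalar inputs, the obstructions met here are due to Sussmann \cite{sussmann}, Kawski \cite{kawski} and Stefani \cite{stefani}. We absorb remainders by interpolation, as Beauchard and Marbach do \cite{bm18,bm22}. None of these results is assumed below.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:frame} the notions of controllability. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:proof} contains the whole of the argument that replaces the proof in \cite{pbg}, and Section~\ref{sec:concl} concludes. The appendices concern only the degenerate case which that proof leaves out.

\section{Mathematical Modeling}\label{sec:model}
\subsection{Swimmer's parametrization}
We use the planar model of \cite{pbg}. Body $0$ is the head, with center $\bm X=(x,y)$ and radius $r$. Bodies $1$ and $2$ are links of length $l$. Body $i$ has direction $\bm t_i=(\cos\theta_i,\sin\theta_i)$ and normal $\bm n_i=(-\sin\theta_i,\cos\theta_i)$. Link $i$ joins $\bm X^i$ to $\bm X^{i+1}=\bm X^i-l\bm t_i$, where $\bm X^1=\bm X-r\bm t_0$. The joint angles are $\beta_i=\theta_i-\theta_{i-1}$, and the state is
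\[
\bm p=(x,y,q),\qquad q=(\theta_0,\theta_1,\theta_2).
\]
The angles in \cite{pbg} differ from these by a linear change of variables.

\subsection{Swimmer dynamics}
The links have tangential and normal drag coefficients $k_\parallel$ and $k_\perp$ per unit length. The head has tangential, normal and rotational drag coefficients $rk^h_\parallel$, $rk^h_\perp$ and $r^3k_r$. The joints have stiffness $k_{\rm el}$, the head has magnetic moment $m\bm t_0$, and the field is $(u_1,u_2)$. All parameters are positive. If $T^{\rm hydro}_{i,\bm Y}$ is the viscous torque on body $i$ about the point $\bm Y$, the balance laws are
\begin{equation}\label{eq:balance}
\sum_{i=0}^2\F^{\rm hydro}_i=0,\qquad
\sum_{i=0}^2T^{\rm hydro}_{i,\bm X}=-m(u_2\cos\theta_0-u_1\sin\theta_0),\qquad
\sum_{i=j}^2T^{\rm hydro}_{i,\bm X^j}=k_{\rm el}\sin\beta_j\quad(j=1,2).
\end{equation}
The left-hand sides are linear in $(\dot x,\dot y,\dot\theta_0,\dot\beta_1,\dot\beta_2)$. Up to sign, their matrix is that of the dissipated power, which is positive definite. Near $q=0$ we therefore obtain analytic vector fields with
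\begin{equation}\label{eq:syst}
\dot{\bm p}=\F_0+u_1\F_1+u_2\F_2=\F_0+v\F_2,\qquad v=u_2-u_1\tan\theta_0 .
\end{equation}
Section~\ref{sec:proof} uses only \eqref{eq:syst} and the following properties.
\begin{itemize}
\item[(P1)] The fields depend only on $q$, and $\F_0(0)=0$.
\item[(P2)] The $q$-component of $\F_2(0)$ is nonzero. Indeed $\F_2(0)\ne0$, and a nonzero translation is not force-free.
\item[(P3)] The reflection $(x,y,q)\mapsto(x,-y,-q)$ preserves $\F_0$ and reverses $\F_2$. Indeed, it preserves \eqref{eq:balance} once $u_2$ is changed to $-u_2$.
\end{itemize}

\section{Theoretical Framework}\label{sec:frame}
\subsection{Notations}
Vector fields act on functions as derivations, and $\|\cdot\|_j$ is the norm of $L^j(0,T)$. Let $\G=[\F_0,\F_2]$. By (P3), a bracket of $\F_0$ and $\F_2$ containing $\F_2$ twice is invariant under the reflection. Its value at $0$ is thus parallel to $\bm e_1=\partial_x$. As in \cite{pbg}, we define $\alpha$ and $\gamma$ by
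\begin{equation}\label{eq:ag}
[\F_2,\G](0)=\alpha\bm e_1,\qquad [\G,[\F_0,\G]](0)=\gamma\bm e_1 .
\end{equation}

\subsection{Definitions}
A set of controls on $[0,T]$ is called \emph{sufficient} if there is a neighborhood of $\bm p=0$ in which any state can be steered to any other, in time $T$, by a control of the set.

\begin{definition}[\cite{bm18,glmp}]
At the origin, system \eqref{eq:syst} is
\begin{enumerate}
\item B-STLC if, for some $M$ and all $T>0$, the set $\{\|u_1\|_\infty,\|u_2\|_\infty\le M\}$ is sufficient;
\item $(W^{k,\infty},B)$-STLC if, for some $M$ and all $T,\varepsilon>0$, the set $\{\|u_1\|_\infty\le M,\ \|u_2\|_{W^{k,\infty}}\le\varepsilon\}$ is sufficient;
\item $W^{k,\infty}$-STLC if, for all $T,\varepsilon>0$, the set $\{\|(u_1,u_2)\|_{W^{k,\infty}}\le\varepsilon\}$ is sufficient.
\end{enumerate}
\end{definition}
With $W^{0,\infty}=L^\infty$, we have
\[
W^{1,\infty}\text{-STLC}\ \Rightarrow\ (W^{1,\infty},B)\text{-STLC}\ \Rightarrow\ (L^\infty,B)\text{-STLC}\ \Rightarrow\ \text{B-STLC}.
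\]
Since $M$ is arbitrary, the last three notions are the same at every equilibrium control $(u_1^{\rm eq},0)$.

\section{Main Result}\label{sec:main}
Theorem 3 of \cite{pbg} asserts that the swimmer is not B-STLC if $\alpha\ne0$, and not $(W^{1,\infty},B)$-STLC if $\alpha=0$. The second assertion is derived there from the linear form $\gamma\bm e_1^*$, so that argument requires $\gamma\ne0$. We make this distinction explicit.

\begin{theorem}\label{thm:main}
The following statements hold for the $2$-link swimmer \eqref{eq:syst}.
\begin{enumerate}
\item If $\alpha\neq0$, it is not B-STLC.
\item If $\alpha=0$ and $\gamma\neq0$, it is not $(L^\infty,B)$-STLC, and hence not $(W^{1,\infty},B)$-STLC.
\end{enumerate}
\end{theorem}

The next result, proved in the appendices, deals with the remaining case.

\begin{theorem}\label{thm:deg}
For the swimmer governed by \eqref{eq:balance}:
\begin{enumerate}
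\item if $\alpha=\gamma=0$ and $k_\parallel\le k_\perp$, it is not B-STLC;
\item for some positive parameters with $\alpha=\gamma=0$ and $k_\parallel>k_\perp$, it is $W^{1,\infty}$-STLC.
\end{enumerate}
\end{theorem}

A slender flagellum has $k_\parallel\le k_\perp$ in RFT. For every such flagellum we thus obtain the full statement of \cite[Theorem 3]{pbg}, with no hypothesis on $\gamma$. If arbitrary positive drag coefficients are allowed, its second assertion needs an extra hypothesis such as $\gamma\ne0$.

\begin{remark}
We use \eqref{eq:ag} rather than the closed form for $\alpha$ in \cite{pbg}, because the printed formulas do not quite match the balance laws stated there. For instance, at $r=0$ two left-hand sides in \eqref{eq:balance} coincide, yet the determinant \cite[(14)]{pbg} does not vanish. The formulas appear to omit a head rotation term from the joint balances. Such a variant still satisfies \eqref{eq:syst} and (P1)--(P3), so Theorem~\ref{thm:main} applies to it as well.
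\end{remark}

\section{Proof}\label{sec:proof}
We first straighten $\F_2$. We then show that a swimmer which quickly returns to $q=0$ can move along the $x$-axis in only one direction. By (P1), the variable $y$ may be discarded.

\subsection{Straightening the control field}
\begin{lemma}\label{lem:chart}
There are local coordinates $\xi=(s,\zeta)\in\R\times\R^2$ for $q$, centered at $0$, and a function $\Psi=x+\psi(q)$ with $\psi(0)=0$, in which $\F_2=\partial_s$ and
\begin{equation}\label{eq:normal}
\dot s=v+O(|\xi|),\qquad \dot\zeta=f(\xi),\qquad \dot\Psi=H(\xi),
\end{equation}
where $f$ is odd, $H$ is even and $H(0)=0$.
\end{lemma}
\begin{proof}
By (P2), we can choose a linear plane in $q$-space transverse to the $q$-component of $\F_2(0)$. For $\zeta$ in this plane, set $(x,q)=\exp(s\F_2)(\Psi,\zeta)$. This is a local diffeomorphism, and it sends $\partial_s$ to $\F_2$. By (P1), both $q$ and $x-\Psi$ depend only on $\xi$, and $H(0)=0$. By (P3), the reflection reads $(\Psi,\xi)\mapsto(\Psi,-\xi)$. It preserves $\F_0$, which gives the parities.
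\end{proof}
The lemma remains true after a linear change of $\zeta$, or after subtracting a quadratic form in $\zeta$ from $\Psi$.

Fix $M\ge1$. A \emph{stroke} is a trajectory on $[0,T]$ with $|u_1|,|u_2|\le M$, $\bm p(0)=0$ and $q(T)=0$. Constants may depend on $M$ and on the swimmer, but not on $T$ or on the stroke. For small $T$, a stroke stays in the chart and satisfies
\begin{equation}\label{eq:basic}
x(T)=\int_0^TH(\xi)\,dt,\qquad \|\xi\|_\infty\le CT,\qquad \|\zeta\|_j\le CT\|s\|_j\quad(j=2,4).
\end{equation}
The last bound follows by absorption from $\|\zeta\|_j\le T\|\dot\zeta\|_j\le CT(\|s\|_j+\|\zeta\|_j)$.

\begin{lemma}\label{lem:power}
Let $j\in\{2,4\}$. Suppose that $H=O(|\xi|^j)$ and that the Taylor coefficient $c$ of $s^j$ in $H$ is nonzero. Then the swimmer is not B-STLC.
\end{lemma}
\begin{proof}
We have $H=cs^j+O(|\zeta||\xi|^{j-1}+|\xi|^{j+1})$. H\"older's inequality and \eqref{eq:basic} give $x(T)=(c+O(T))\|s\|_j^j$. For small $T$, no stroke ends at a point $x\bm e_1$ with $cx<0$.
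\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Case 1:} $\alpha\neq0$. Since $\F_2=\partial_s$, we have $\G=-\partial_s\F_0$ and $\alpha=-\partial_s^2H(0)$. Lemma~\ref{lem:power} applies with $j=2$.

\medskip
\noindent\textbf{Case 2:} $\alpha=0$, $\gamma\neq0$. Apply $[\G,[\F_0,\G]]=2\G\F_0\G-\G\G\F_0-\F_0\G\G$ to $\Psi$. Since $\F_0(0)=0$ and $dH(0)=0$, we get
\begin{equation}\label{eq:gamma}
\gamma=-2(\G\F_0\,\partial_sH)(0)-d^2H(0)\big(\G(0),\G(0)\big).
\end{equation}
This forces $\partial_sf(0)\ne0$. Otherwise $\G(0)$ would be parallel to $\partial_s$, while $s$ would be absent from the linear parts of $\partial_sH$ and $f$, and hence from that of $\F_0\partial_sH$. Both terms in \eqref{eq:gamma} would then vanish.

Choose linear coordinates $\zeta=(w,z)$ with $\partial_sf(0)=(1,0)$. As $f$ is odd,
\begin{equation}\label{eq:wz}
\dot w=s+O(|\zeta|+|s|^3),\qquad \dot z=O(|\zeta|+|s|^3).
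\end{equation}
Subtracting suitable multiples of $w^2$ and $wz$ from $\Psi$ removes the monomials $sw$ and $sz$ from $H$. The quadratic part of $H$ is then free of $s$, and \eqref{eq:gamma} becomes $\gamma=-\partial_w^2H(0)$. As $H$ is even,
\begin{equation}\label{eq:H}
H=-\tfrac{\gamma}{2}w^2+O(|z||\zeta|+|\xi|^4).
\end{equation}

Consider a stroke with $T=\varepsilon$ small and $|u_2|\le\varepsilon$. By \eqref{eq:syst} and \eqref{eq:basic} we have $|v|\le C\varepsilon$, so $|\dot\xi|\le C\varepsilon$. Since $\dot w$ is a smooth function of $\xi$, it is Lipschitz with $|\ddot w|\le C\varepsilon$. The function $w$ vanishes at $0$ and $T$, so
\[
\|\dot w\|_4^4=-3\int_0^Tw\,\dot w^2\,\ddot w\,dt\le C\varepsilon\|w\|_2\|\dot w\|_4^2 .
\]
By \eqref{eq:basic} and \eqref{eq:wz}, $\|\dot w-s\|_4\le C\varepsilon\|s\|_4$. Hence
\[
\|\xi\|_4^2\le C\|s\|_4^2\le C\|\dot w\|_4^2\le C\varepsilon\|w\|_2 .
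\]
Next, \eqref{eq:wz} gives $\|z\|_2\le C\varepsilon(\|w\|_2+\|z\|_2+\|\xi\|_4^2)$, so $\|z\|_2\le C\varepsilon\|w\|_2$. Integrating \eqref{eq:H}, we obtain
\[
x(T)=\big(-\tfrac\gamma2+O(\varepsilon)\big)\|w\|_2^2 .
\]
For small $\varepsilon$, no such stroke ends at a point $x\bm e_1$ with $\gamma x>0$. \hfill$\blacksquare$

\section{Conclusions}\label{sec:concl}
The two obstructions of \cite{pbg} follow from the single magnetic torque and the mirror symmetry. No drag coefficient was computed in Section~\ref{sec:proof}, so Theorem~\ref{thm:main} holds with the same proof for any number $N\ge2$ of links, taking $z\in\R^{N-1}$. Three-dimensional motion involves two independent torques and is not covered by this argument.

\section*{Appendices}
\setcounter{subsection}{0}
We prove Theorem~\ref{thm:deg}. Its outcome depends on the values of the parameters, so an explicit expansion is needed.

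\subsection{Parameters for which $\alpha=\gamma=0$}
Choose units with $l=k_\perp=6k_{\rm el}=1$, and put
\[
k=k_\parallel,\quad g=rk^h_\parallel,\quad h=rk^h_\perp,\quad \nu=\frac1r,\quad \sigma=\frac1{2rh},\quad a_0=1-\frac gh,\quad a_1=a_2=1-k.
\]
Let $U_0,U_1,U_2$ be the tangential velocities of the centers of the bodies, and let $N_0/h,N_1,N_2$ be their normal velocities. The forces on the fluid are $\bm f_0=gU_0\bm t_0+N_0\bm n_0$ and $\bm f_i=kU_i\bm t_i+N_i\bm n_i$ for $i=1,2$. Set $W_1=N_1+\dot\theta_1/2$ and $W_2=N_1-\dot\theta_1/2$. The total torque balance only determines $v$. The other balances and the continuity of velocity at the joints read
\begin{equation}\label{eq:exact}
\begin{gathered}
\dot\theta_2-6N_2=-2\sin\beta_2,\qquad
\dot\theta_1-6N_1-12\,\bm n_1\cdot\bm f_2=2\sin\beta_2-2\sin\beta_1,\\
U_2\bm t_2+(N_2+\dot\theta_2/2)\bm n_2=U_1\bm t_1+W_2\bm n_1,\qquad
U_0\bm t_0+(N_0/h-r\dot\theta_0)\bm n_0=U_1\bm t_1+W_1\bm n_1,\\
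\bm f_0+\bm f_1+\bm f_2=0.
\end{gathered}
\end{equation}
Write $\equiv$ for equality up to the time derivative of a function of $q$. If $\bm c_i$ is the center of link $i$, then $\bm f_i=k\dot{\bm c}_i+a_iN_i\bm n_i=\dot{\bm c}_i-a_iU_i\bm t_i$. With the analogous formulas for the head, the force balance gives
\begin{equation}\label{eq:xy}
(g+2k)\dot x\equiv\sum_{i=0}^2a_iN_i\sin\theta_i,\qquad
(h+2)\dot y\equiv ha_0U_0\sin\theta_0+\sum_{i=1}^2a_iU_i\sin\theta_i .
\end{equation}

The linearization of \eqref{eq:exact} is $U_i=0$ and $E_1=\dots=E_5=0$, where
\begin{gather*}
E_1=\dot\theta_2-6N_2+2\beta_2,\qquad E_2=\dot\theta_1-6N_1-12N_2+2\beta_1-2\beta_2,\\
E_3=N_2+\dot\theta_2/2-W_2,\qquad E_4=N_0/h-r\dot\theta_0-W_1,\qquad E_5=N_0+N_1+N_2 .
\end{gather*}
Substitution shows that every function $\eta(t)$ gives a solution:
\begin{equation}\label{eq:flat}
\begin{aligned}
\theta_0&=(7\nu+4\sigma)\eta''+(18\nu+21\sigma)\eta'+(\nu+4\sigma)\eta,\\
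\theta_1&=-9\eta''+(2\nu+5\sigma-12)\eta'+(\nu+4\sigma)\eta,\\
\theta_2&=3\eta''-(15+3\nu+3\sigma)\eta'+(\nu+4\sigma)\eta,\\
2N_0&=4\eta'''+(21+3\nu)\eta''+(4+4\nu)\eta',\\
2N_1&=-5\eta'''-(24+2\nu-\sigma)\eta''-(2+\nu-4\sigma)\eta',\\
2N_2&=\eta'''+(3-\nu-\sigma)\eta''-(2+3\nu+4\sigma)\eta'.
\end{aligned}
\end{equation}
The map $(\eta,\eta',\eta'')\mapsto q$ has determinant $\pm(\nu+4\sigma)\Delta$, where
\[
\Delta=(9+7\nu+4\sigma)(3+5\nu+8\sigma)+12(12+16\nu+16\sigma)>0.
\]
So the linearized angle dynamics is a controllable chain of three integrators with input $\eta'''$, and $\partial_s$ at $0$ points along the $\eta''$-axis. Let $H_j$ be the Taylor term of degree $j$ of $H$. For such homogeneous terms, $\equiv$ refers to the linearized dynamics.

\begin{lemma}\label{lem:deg}
If $\alpha=\gamma=0$, then either all $a_i$ vanish or, for some $K\ne0$,
\begin{equation}\label{eq:deg}
\nu+2\sigma=5,\qquad a_i=Kb_i,\qquad\text{where}\quad b_0=4(11+\nu)/\nu,\quad b_1=b_2=-3(7+\nu).
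\end{equation}
Whenever \eqref{eq:deg} holds, $\Psi$ can be chosen so that $H=O(|\xi|^4)$.
\end{lemma}
\begin{proof}
Inserting \eqref{eq:flat} in \eqref{eq:xy} and integrating by parts gives
\begin{equation}\label{eq:H2}
2(g+2k)H_2\equiv(a_0A_2+a_1B_2)(\eta'')^2+(a_0A_1+a_1B_1)(\eta')^2,
\end{equation}
where
\begin{align*}
A_2&=3\nu(25+7\nu+4\sigma),& B_2&=4(45+7\nu+4\sigma),\\
A_1&=3\nu(17+23\nu+24\sigma),& B_1&=2(27+40\nu+46\sigma+5\nu^2+18\nu\sigma+16\sigma^2).
\end{align*}
Suppose $\alpha=\gamma=0$. Linear controllability gives $\partial_sf(0)\ne0$, so \eqref{eq:wz} and \eqref{eq:H} are available. To first order, $z$ is a multiple of $\eta$, and $w$ is a combination of $\eta$ and $\eta'$. Thus $H_2\equiv c\eta^2$ for some $c$. The squares of $\eta,\eta',\eta''$ are independent modulo derivatives, as one sees by averaging with $\eta=\cos\omega t$. Hence both coefficients in \eqref{eq:H2} vanish. Since
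\[
A_2B_1-A_1B_2=6\nu(\nu+2\sigma-5)\Delta,
\]
they vanish exactly when all $a_i$ are zero or \eqref{eq:deg} holds.

Under \eqref{eq:deg}, $H_2$ is therefore the derivative of a quadratic form in $(\eta,\eta',\eta'')$. This form is free of $\eta''$, because $H_2$ is free of $\eta'''$. It is thus a form in $\zeta$, which we subtract from $\Psi$.
\end{proof}

\subsection{The quartic coefficient}
Assume \eqref{eq:deg}, so that $0<\nu<5$ and $h=\nu/(5-\nu)$, and choose $\Psi$ as in Lemma~\ref{lem:deg}. The tangential components of \eqref{eq:exact} give, to second order,
\[
(g+2k)U_1=g\beta_1W_1-k\beta_2W_2+\beta_2N_2-\beta_1N_0,\qquad
U_0=U_1-\beta_1W_1,\qquad U_2=U_1+\beta_2W_2 .
\]
Put $\rho=k\beta_2U_2-\beta_2^2N_2/2$. The other components give $E_j=\rho_j$ up to terms of order five, where
\begin{gather*}
\rho_1=\beta_2^3/3,\qquad \rho_2=12\rho+(\beta_1^3-\beta_2^3)/3,\qquad \rho_3=-\beta_2U_1-\beta_2^2W_2/2,\\
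\rho_4=\beta_1U_1-\beta_1^2W_1/2,\qquad \rho_5=-\rho+g\beta_1U_0+\beta_1^2N_0/2 .
\end{gather*}
Introduce the linear forms
\begin{gather*}
\Lambda_1=\beta_2-\beta_1,\qquad \Lambda_2=\beta_2,\qquad
\Lambda_4=\frac{(88+2\nu)\theta_0+3\nu(17+\nu)\theta_1+3\nu(\nu-1)\theta_2}{10-\nu},\\
\Lambda_3=\tfrac12(b_1\beta_2+6\Lambda_1+6\Lambda_2-\Lambda_4),\qquad \Lambda_5=b_0\theta_0-\Lambda_4/h .
\end{gather*}
In $\sum_j\Lambda_jE_j$, the coefficient of $N_i$ is $b_i\theta_i$. The remaining terms come from the closed form
\[
(\Lambda_1+\Lambda_3/2)\,d\theta_2+(\Lambda_2+\Lambda_3/2-\Lambda_4/2)\,d\theta_1-r\Lambda_4\,d\theta_0 .
\]
Hence $\sum_ib_iN_i\theta_i\equiv\sum_j\Lambda_jE_j$ along the nonlinear dynamics, and \eqref{eq:xy} yields
\begin{equation}\label{eq:R}
(g+2k)H_4\equiv KR,\qquad R=\sum_{j=1}^5\Lambda_j\rho_j-\frac16\sum_{i=0}^2b_iN_i\theta_i^3 .
\end{equation}
To pass to quartic parts here, note that the function of $q$ implicit in $\equiv$ has no term of degree $1$, $2$ or $3$. The lowest such term would be a first integral of the controllable linearization.

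For a form $P$ of degree $d$ in $(\eta,\eta',\eta'',\eta''')$, define
\[
\langle P\rangle=\big[\text{coefficient of }(\eta'')^d\big]-\frac1{d-1}\big[\text{coefficient of }\eta'(\eta'')^{d-2}\eta'''\big].
\]
This vanishes on derivatives of forms in $(\eta,\eta',\eta'')$. By \eqref{eq:R}, the coefficient of $s^4$ in $H$ is therefore a nonzero multiple of $\langle R\rangle$.

Only the two leading coefficients of each linear factor enter $\langle R\rangle$. They are read from \eqref{eq:flat} with $\sigma=(5-\nu)/2$. In particular, modulo $\eta$,
\begin{gather*}
\Lambda_3=-(41+7\nu)\eta''+\tfrac32(19-2\nu-\nu^2)\eta',\qquad
\Lambda_4=8(11+\nu)\eta''+6(77+22\nu+\nu^2)\eta',\\
\Lambda_5=28(11+\nu)\eta''+6(57+22\nu+\nu^2)\eta'.
\end{gather*}
Multiplying out gives
\[
D:=3(g+2k)\langle R\rangle=c_1k^2+c_2kg+c_3k+c_4g+c_5,
\]
where the polynomials $c_i(\nu)$ have the following coefficients:
\[
\begin{array}{c|rrrrr}
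 &1&\nu&\nu^2&\nu^3&\nu^4\\\hline
c_1&776256&206592&12480&0&0\\
c_2&-5033260&-1690068&68820&56260&4200\\
c_3&-1247102&-291612&79920&26060&1950\\
c_4&-167678&-478653&-219705&-34255&-1725\\
c_5&36416&-104484&-60720&-10580&-600
\end{array}
\]

\subsection{Proof of Theorem~\ref{thm:deg}}
\noindent\textbf{Part 1.} If all $a_i$ vanish, then \eqref{eq:xy} gives $x(T)=0$ for every stroke, which excludes B-STLC. Otherwise \eqref{eq:deg} holds with $0<k<1$, and
\[
g=\frac1{5-\nu}\Big(\nu+\frac{4(11+\nu)}{3(7+\nu)}(1-k)\Big)\ge\frac\nu5+\frac4{15}(1-k).
\]
On $(0,5)$ we have $c_1>0$ and $c_4<0$. Also $c_2<0$, since its coefficients change sign only once and $c_2(5)=-2105600$. Hence
\[
D\le(c_1+c_3)k+c_4\Big(\frac\nu5+\frac4{15}(1-k)\Big)+c_5 .
\]
The right-hand side is affine in $k$. At $k=0$ and at $k=1$, it is a polynomial in $\nu$ with only negative coefficients. So $D<0$, and Lemma~\ref{lem:power} applies with $j=4$.

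\medskip
\noindent\textbf{Part 2.} We use Coron's return method \cite{coron}. The motion along $x$ comes from a term $\eta(\eta'')^3$, as in an example of Kawski recalled in \cite[(1.22)]{bm26}.

\smallskip
\noindent\emph{Parameters.} Take $\nu=3$ in \eqref{eq:deg}, so that
\[
r=\tfrac13,\qquad h=\tfrac32,\qquad k=1+30K,\qquad g=\tfrac32-28K.
\]
At $K=0$, we find $D=-18596196$. At $K=3/56$, we have $g=0$, $k=73/28$ and $D=1508352k^2-541088k-1157776>0$. Fix $K\in(0,3/56)$ with $D=0$, and any $k_r,m>0$. Then $k>1$, $g>0$, and $H_4$ has no term $(\eta'')^4$.

By \eqref{eq:xy}, the leading part of $(h+2)\dot y$, modulo derivatives, is $KS$ with $S=28U_0\theta_0-30(U_1\theta_1+U_2\theta_2)$. The formulas for $U_i$ give
\[
(g+2k)\langle S\rangle=273580+324560k-52980g>0 .
\]
Since $S$ is affine in $\eta'''$, we have $KS/(h+2)\equiv S_3$ for a cubic form $S_3(\eta,\eta',\eta'')$ whose coefficient of $(\eta'')^3$ is nonzero.

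\smallskip
\noindent\emph{Small strokes.} Fix $T>0$ and take $u_1=0$. For $\eta\in C_c^\infty(0,T)$, let $v_\eta$ be the control of the linearized trajectory \eqref{eq:flat}. Choose smooth controls $v_1,v_2,v_3$ steering the linearized angles from $0$ to a basis of $\R^3$, and set $u_2=\varepsilon v_\eta+\sum_j\mu_jv_j$. The implicit function theorem gives $\mu=O(\varepsilon^2)$ such that $q(T)=0$. Then
\begin{equation}\label{eq:IJ}
x(T)=\varepsilon^4I(\eta)+O(\varepsilon^5),\qquad y(T)=\varepsilon^3J(\eta)+O(\varepsilon^4),\qquad
I=\int_0^TH_4\,dt,\quad J=\int_0^TS_3\,dt .
\end{equation}
Rotating this motion and the field by the angle $7\lambda\varepsilon$ replaces $\eta$ by $\eta+\lambda$, because $\nu+4\sigma=7$. The angles still return to their initial values, so \eqref{eq:IJ} also gives the rotated displacement. Therefore
\begin{equation}\label{eq:rot}
I(\eta+\lambda)=I(\eta)-7\lambda J(\eta),\qquad J(\eta+\lambda)=J(\eta).
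\end{equation}

\smallskip
\noindent\emph{A regular loop.} Take a nonzero function $A\ge0$ in $C_c^\infty(0,T/3)$, and put
\[
\eta_n(t)=n^{-2}A(t)\big(\cos nt+\tfrac14\cos2nt\big).
\]
As $n\to\infty$, both $\eta_n$ and $\eta_n'$ tend uniformly to $0$, while $\eta_n''=-A(t)(\cos nt+\cos2nt)+O(1/n)$. The mean of $(\cos t+\cos2t)^3$ is $3/4$. Hence $I(\eta_n)\to0$ and $J(\eta_n)\to J_\infty\ne0$.

Choose $\chi\in C_c^\infty(T/3,T)$ equal to $1$ on $[T/2,5T/6]$, and consider the family
\[
\eta(t)=\lambda\chi(t)+\tau\eta_n(t)+\eta_n(t-T/2).
\]
The integrands of $I$ and $J$ are local, so \eqref{eq:rot} gives
\[
I(\eta)=\lambda^4I(\chi)+(\tau^4+1)I(\eta_n)-7\lambda J(\eta_n),\qquad
J(\eta)=\lambda^3J(\chi)+(\tau^3+1)J(\eta_n).
\]
As $n\to\infty$, this polynomial map of $(\lambda,\tau)$ converges to one with a nondegenerate zero at $(0,-1)$. Fix $n$ so large that a nondegenerate zero persists.

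The map $(\varepsilon^{-4}x(T),\varepsilon^{-3}y(T))$ is smooth in $(\varepsilon,\lambda,\tau)$ and equals $(I,J)$ at $\varepsilon=0$. It thus has a nearby nondegenerate zero for each small $\varepsilon>0$. The corresponding control is $O(\varepsilon)$ in $W^{1,\infty}$ and steers $0$ to $0$. At this control, the map $(\mu,\lambda,\tau)\mapsto\bm p(T)$ has an invertible differential. By the implicit function theorem, nearby controls of the family join any two states close enough to $0$.

The swimmer is therefore $W^{1,\infty}$-STLC, and Theorem~\ref{thm:main} shows that $\alpha=\gamma=0$ for these parameters. \hfill$\blacksquare$

\end{document}
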